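# How Much Does a Benign Autoencoder Forget?

Claude

*Autonomous unpublished manuscript*

## Abstract

A benign autoencoder (BAE) maximizes the expected score of an unbiased reconstruction by compressing the "malignant" directions in which the score is concave. Its objective contains no reconstruction loss. We ask how large that loss can be when the score has at most $k$ malignant directions at every point. For $n$ independent samples from a law $\mu$, there are three regimes. If $\mu$ is strongly log-concave with minimal curvature $\kappa$, the worst-case error converges to exactly $k/\kappa$. If $\mu$ is log-concave but not strongly so, the error is unbounded but $O(\sqrt{kn})$. For every other law with a density and finite variance, a single malignant direction can destroy a fixed fraction of the total variance. The upper bounds need no independence, and the square-root bound is sharp among encoders with log-concave posteriors.

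## 1 Introduction

The size of a bottleneck is usually read as a measure of how much an autoencoder forgets. For linear encoders this reading is correct. If whitened data in $\mathbb R^L$ are projected onto $L-k$ coordinates, the mean squared reconstruction error is at most $k$.

Malamud, Xu and Didisheim (2022) give a theory of non-linear bottlenecks. Their benign autoencoder maximizes the expected score $W$ of the decoded data, subject to the decoder being unbiased. They show that the Hessian of $W$ governs the dimension of the solution. Convex directions are kept. The *pools*, the sets of inputs that share a code, extend only along the remaining, malignant directions.

This describes the dimension of the pools but not their size. It leaves open a basic question: *if a BAE discards only a few dimensions, must it reconstruct its input well?*

We answer this question for data made of independent samples from a law $\mu$ with a density and finite variance.

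- On whitened data, the linear guarantee holds for all scores and sample sizes if and only if $\mu$ is Gaussian.
- The error per discarded dimension stays bounded if and only if $\mu$ is strongly log-concave. The best bound is the reciprocal of the smallest curvature of $-\log\mu$, however improbable the region where that curvature occurs.
- Discarding a vanishing fraction of the dimensions always costs a vanishing fraction of the variance if and only if $\mu$ is log-concave.

In the last statement, the failure already occurs with one malignant direction. The same class of scores loses at most one unit of variance on $L$ independent standard Gaussians. After an arbitrarily small perturbation of their common law that destroys log-concavity, it can lose order $L$.

The upper bounds rest on a structural result: for log-concave data, the error of a BAE is dominated by that of an encoder with log-concave posteriors of dimension at most $k$. The lower bounds rest on a construction that turns a hyperplane partition into a smooth score with a prescribed bound on its malignant directions. Outside the log-concave class, we extract nearly binary variables from the data and hash them into convex cells whose mass splits into distant clusters.

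## 2 Background

The BAE problem is a problem of Bayesian persuasion (Kamenica and Gentzkow, 2011) in which the payoff depends on the posterior mean. Tamura (2018) solves it for Gaussian data and quadratic scores, where the optimal encoder is linear and its error is explicit. Kramkov and Xu (2022) and Kramkov and Sîrbu (2024) study quadratic scores for general data. Dworczak and Kolotilin (2024) and Kleiner, Moldovanu, Strack and Whitmeyer (2024) relate optimal signals to convex partitions. We are not aware of error bounds in this literature that are uniform over scores.

Decompositions into low-dimensional log-concave pieces are classical in convex geometry. We use the bisection method of Payne and Weinberger (1960) and Lovász and Simonovits (1993). Gromov (2003) and Klartag (2017) exploit the fact that limits of convex cells inherit strong log-concavity, and so do we. The work here lies in connecting an arbitrary BAE to such cells, since its own pools need not be convex. Lee and Vempala (2018) ask whether an isotropic convex body has suitable decompositions into *short* needles. Our question concerns how *long* the needles can be.

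Our square-root bound uses the slicing and thin-shell theorems of Klartag and Lehec (2024, 2025). They enter through a lower deviation estimate for the Euclidean norm. Brazitikos and Milman (2026) obtain estimates of this kind by Gaussian tilts. We prove the centered form that we need (Lemma D.1) and claim no novelty for it.

The linear lower bound borrows two further ideas. One is the restricted isometry property (Candès and Tao, 2005). The other is the clustering caused by a forbidden range of distances, known as the overlap gap property (see Gamarnik, 2021).

## 3 Preliminaries on Unbiased Autoencoders

Throughout, the data $X\in\mathbb R^L$ have a law $p$ with a density and a finite second moment. A *code* $Z$ is a random element of a Polish space, jointly distributed with $X$. Its *posterior* is the conditional law $\pi$ of $X$ given $Z$. The decoded data and the reconstruction error are
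$$A=\mathbb E[X|Z],\qquad \operatorname{err}(A)=\mathbb E|X-A|^2=\mathbb E|X|^2-\mathbb E|A|^2=\mathbb E\operatorname{tr}\operatorname{Cov}(\pi).$$

A *score* is a function $W\in C^2(\mathbb R^L)$ with bounded Hessian. We call $A$ a *BAE* for $W$ if it maximizes $\mathbb EW(A)$ over all codes. The variables $|A|^2$ are uniformly integrable over all codes, and the possible laws of $(X,A)$ form a weakly compact set. Hence a BAE exists.

A probability measure is *log-concave* if it has a density $e^{-U}$, with $U$ convex and possibly infinite, on the affine hull of its support. Its *dimension* is the dimension of that hull. It is *isotropic* if it has mean zero and identity covariance. For a log-concave $\mu$ with density $e^{-U}$ on $\mathbb R^d$, let $\kappa(\mu)$ be the largest $\kappa\ge0$ such that $U(x)-\kappa|x|^2/2$ is convex.

We write $\|\cdot\|$ for the operator norm and $C$ for absolute constants whose value may change.

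## 4 The Reconstruction Error of Optimal Encoders

**Definition 1 (Worst-case error).** For $1\le k\le L$, let $\mathcal W_k$ be the set of scores whose Hessian has at most $k$ non-positive eigenvalues at every point. Define
$$R_k(p)=\sup\{\operatorname{err}(A):\ A\text{ is a BAE for some }W\in\mathcal W_k\}.$$
Let $\bar R_k(p)$ be the supremum of the error over all codes, optimal or not, whose posterior is almost surely log-concave of dimension at most $k$.

### 4.1 Examples

**Quadratic scores.** Suppose the Hessian is constant, with $L-k$ eigenvalues at least $\alpha>0$ and $k$ eigenvalues in $[-\beta,0]$. Split $X-A=\xi_++\xi_-$ accordingly. Lemma B.1(a) gives $\alpha|\xi_+|^2\le\beta|\xi_-|^2$. For any isotropic data, the error is therefore at most $(1+\beta/\alpha)k$. Well-conditioned quadratic scores do not show the effects studied here.

**Normalizing scores.** A score $W(a)=\varphi(|a|^2)$ with $\varphi'>0$ belongs to $\mathcal W_1$. Its only possible malignant direction is the radial one, which changes from point to point. Malamud, Xu and Didisheim use radial scores to explain normalization layers for spherically symmetric data. Theorem 4.2 bounds the error without any symmetry.

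**Scores of a training set.** When $W$ measures the performance of a learning algorithm, $X$ is a whole sample of $n$ points in $\mathbb R^d$. Then $p=\mu^{\otimes n}$ and $L=nd$. The case $d=1$ also covers one observation with independent features.

### 4.2 Solution

**Theorem 4.1 (Three regimes).** *Let $\mu$ be a law on $\mathbb R^d$ with a density and a finite second moment, and fix $k\ge1$.*

*(i) If $\mu$ is log-concave and $\kappa(\mu)>0$, then $R_k(\mu^{\otimes n})\le k/\kappa(\mu)$ and*
$$\lim_{n\to\infty}R_k(\mu^{\otimes n})=k/\kappa(\mu).$$

*(ii) If $\mu$ is log-concave and $\kappa(\mu)=0$, then $R_k(\mu^{\otimes n})\to\infty$, while*
$$R_k(\mu^{\otimes n})\le C\|\operatorname{Cov}\mu\|\sqrt{kdn}.$$

*(iii) If $\mu$ is not log-concave, there is $c_\mu>0$ such that, for all large $n$,*
$$R_k(\mu^{\otimes n})\ge R_1(\mu^{\otimes n})\ge c_\mu n.$$

The lower bounds do not depend on a choice among optimizers. They come from $C^\infty$ scores for which *every* BAE has large error. The order in (iii) is exact, because the error never exceeds $n\operatorname{tr}\operatorname{Cov}\mu$. For fixed $k$, no law produces a growth rate strictly between $\sqrt n$ and $n$.

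Gaussian laws fall under (i). The uniform, exponential and logistic laws fall under (ii). Student laws with finite variance fall under (iii), as does the mixture $0.99\,N(0,1)+0.01\,N(0,4)$.

The upper bounds are special cases of a result for dependent data.

**Theorem 4.2 (Log-concave data).** *Let $p$ be log-concave on $\mathbb R^L$, with density $e^{-U}$.*

1. *$R_k(p)\le\bar R_k(p)\le C\|\operatorname{Cov}p\|\sqrt{kL}$.*
2. *If $U(x)-\frac12\langle\Gamma^{-1}x,x\rangle$ is convex for a positive definite $\Gamma$, then $R_k(p)$ is at most the sum of the $k$ largest eigenvalues of $\Gamma$. Equality holds for $p=N(0,\Gamma)$.*
3. *If $p$ is uniform on $[-\sqrt3,\sqrt3]^L$, then $\bar R_k(p)\ge\sqrt{kL}/C$.*

Thus the maximum of $\bar R_k$ over isotropic log-concave laws has order exactly $\sqrt{kL}$. For $k=1$, the needles in a decomposition of such a law can have average variance of order $\sqrt L$, and no more.

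**Corollary 4.3.** *Let $\mu$ be isotropic with a density. Then $R_1(\mu^{\otimes n})\le1$ for all $n$ if and only if $\mu$ is Gaussian. Moreover, $R_{k_n}(\mu^{\otimes n})=o(n)$ for every sequence $k_n=o(n)$ if and only if $\mu$ is log-concave.*

## 5 Discussion

**Limitations.** We do not determine the growth rate of $R_k$ within regime (ii). The encoder behind Theorem 4.2(3) is not claimed to be a BAE. It shows that a better bound would have to use more than the dimension and log-concavity of the posteriors.

The scores in our lower bounds can be badly conditioned, and their number of malignant directions may drop below $k$ at some points. The constant $c_\mu$ can be very small. We report no experiments.

**Conclusion.** The Hessian of the score limits how many dimensions a BAE discards. The shape of the data distribution decides how much those dimensions can carry. For independent samples, a nearly full latent dimension guarantees a small relative error exactly when the data are log-concave.

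# Appendix

## A Introduction

The proofs are organized as follows.

- Section B records two first order conditions.
- Section C dominates every BAE by a code with log-concave posteriors.
- Section D bounds the error of such codes and proves Theorem 4.2.
- Section E builds scores from partitions.
- Sections F and G construct the partitions for the lower bounds.
- Section H proves Theorem 4.1 and Corollary 4.3.

Write $h$ for differential entropy and $H(\cdot|\cdot)$ for relative entropy. We use the following results.

- **Prékopa–Leindler.** If $f_0,f_1,f$ are measurable with values in $[0,\infty]$ and $f(\frac{x+y}2)^2\ge f_0(x)f_1(y)$ for all $x,y$, then $(\int f)^2\ge\int f_0\int f_1$.
- **Borell (1974, 1975).** A law $\mu$ is log-concave if and only if $\mu(\frac{E+F}2)^2\ge\mu(E)\mu(F)$ for all compact $E,F$. This class is closed under marginals and weak limits.
- **Brascamp and Lieb (1976).** If $U(x)-\frac12\langle\Gamma^{-1}x,x\rangle$ is convex, the probability density proportional to $e^{-U}$ has covariance at most $\Gamma$.
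- **Slicing (Klartag and Lehec, 2024).** A log-concave density $g$ on $\mathbb R^j$ satisfies $h(g)\ge\frac12\log\det\operatorname{Cov}(g)-Cj$.
- **Thin shell (Klartag and Lehec, 2025).** An isotropic log-concave $Y\in\mathbb R^j$ satisfies $\operatorname{Var}|Y|^2\le Cj$.

## B First Order Conditions

Let $T_a(x)=W(a)+\langle\nabla W(a),x-a\rangle$. Versions of the following conditions appear in Malamud, Xu and Didisheim (2022), with (a) building on Kramkov and Xu (2022). We prove them under our assumptions.

**Lemma B.1.** *Let $W$ be a score.*

*(a) Every BAE satisfies $W(X)\le T_A(X)$ almost surely.*

*(b) There is an optimal code among those with at most $K$ values. If $a_1,a_2,\dots$ are its decoded values of positive probability, then $T_A(X)=\max_iT_{a_i}(X)$ almost surely. Its expected score tends to the unconstrained optimum as $K\to\infty$.*

*Proof of Lemma B.1.* (a) Let $E=\{W(X)>T_A(X)\}$, $q=\mathbb P(E|A)$ and $0<s<1/2$. On $E$, reveal $X$ with probability $s$. In all other cases send $A$, marking the two kinds of message differently. The message $A$ is now decoded as $A_s$, where
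$$(1-sq)(A_s-A)=-s\,\mathbb E[(X-A)\mathbf 1_E|A].$$
Let $\beta$ bound the norm of the Hessian, so that $W(A_s)\ge T_A(A_s)-\frac\beta2|A_s-A|^2$. The expected score increases by at least
$$s\,\mathbb E[(W(X)-T_A(X))\mathbf 1_E]-\beta s^2\operatorname{err}(A).$$
Optimality forces $\mathbb P(E)=0$.

(b) Describe the code by the functions $\chi_i(x)=\mathbb P(Z=i|X=x)$. They range over a weak\* compact subset of $L^\infty(p)^K$. The expected score is $\sum_iw_iW(m_i/w_i)$, where $w_i=\int\chi_i\,dp$ and $m_i=\int x\chi_i\,dp$. This is continuous, also where $w_i=0$, because $|m_i|^2/w_i\le\int|x|^2\chi_i\,dp$. So a maximizer exists.

The derivative of $(w,m)\mapsto wW(m/w)$ in the direction $(1,x)$ is $T_{m/w}(x)$. Suppose code $j$ were used with positive probability where $T_{a_i}>T_{a_j}$. Moving a small part of that mass to code $i$ would increase the score, a contradiction.

Finally, the conditional expectations of a BAE $A$ given finer and finer finite quantizations of $A$ converge to $A$ in $L^2$. Their expected scores converge as well. ∎

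## C Properties of Pools: Is Log-Concavity Inherited?

**Proposition C.1.** *Let $p$ be log-concave and $W\in\mathcal W_k$. There is a code whose posterior $\pi$ has the following properties.*

- *Almost surely, $\pi$ is a weak limit of laws $p(\cdot|Q)$ with $Q$ a convex polyhedron. In particular, $\pi$ is log-concave.*
- *Almost surely, $\pi$ has dimension at most $k$.*
- *Every BAE $A'$ for $W$ satisfies $\operatorname{err}(A')\le\mathbb E\operatorname{tr}\operatorname{Cov}(\pi)$.*

*Proof of Proposition C.1.* We perturb the score in order to select a BAE of maximal error. Let $V$ be the optimal value for $W$, and put $W_j(a)=W(a)-|a|^2/j$. Let $A_j$ be an optimizer for $W_j$ from Lemma B.1(b), with enough codes to be within $j^{-2}$ of the unconstrained optimum. For any BAE $A'$ for $W$,
$$\mathbb EW(A_j)-\tfrac1j\mathbb E|A_j|^2\ge V-\tfrac1j\mathbb E|A'|^2-j^{-2}.$$
Since $\mathbb EW(A_j)\le V$, this gives
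$$\mathbb EW(A_j)\to V,\qquad \mathbb E|A_j|^2\le\mathbb E|A'|^2+1/j.\tag{1}$$

Let $\tau_j$ be the affine function tangent to $W_j$ at $A_j$. It has finitely many possible values. By Lemma B.1(b), it is almost surely the one that is largest at $X$. Distinct affine functions agree only on a null set. Hence $\pi_j=\operatorname{Law}(X|\tau_j)$ is $p$ conditioned on a polyhedron. Both $\tau_j$ and $\pi_j$ are functions of $A_j$, and
$$\mathbb E[X|A_j,\tau_j,\pi_j]=A_j,\qquad\operatorname{Law}(X|\tau_j,\pi_j)=\pi_j.\tag{2}$$

The tuples $(X,A_j,\tau_j,\pi_j)$ are tight. For the last entry, this follows from $\mathbb E\pi_j=p$. Let $(X,A,\tau,\pi)$ be a subsequential limit in law. Then $\tau=T_A$, and the first property holds by the portmanteau theorem.

The identities (2) say that
$$\mathbb E[(X-A_j)\phi(A_j,\tau_j,\pi_j)]=0,\qquad \mathbb E\Big[\Big(g(X)-\int g\,d\pi_j\Big)\psi(\tau_j,\pi_j)\Big]=0$$
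for all bounded continuous $\phi,\psi,g$. They therefore pass to the limit. By (1) and uniform integrability, $A$ is a BAE, and
$$\operatorname{err}(A')\le\operatorname{err}(A)\le\mathbb E\big|X-\mathbb E[X|\tau,\pi]\big|^2=\mathbb E\operatorname{tr}\operatorname{Cov}(\pi).$$
We take $(\tau,\pi)$ as the code.

It remains to bound the dimension. Lemma B.1(a) gives $W(X)\le\tau(X)$ almost surely. By continuity, $W\le\tau$ on the convex set $\operatorname{supp}\pi$.

Since $\pi$ is log-concave, $X$ lies almost surely in the relative interior of this set. So does its conditional mean $A=\mathbb E[X|A,\tau,\pi]$. Thus $W-\tau$, restricted to $\operatorname{supp}\pi$, attains its maximum $0$ at the relatively interior point $A$. The Hessian $D^2W(A)$ is then negative semi-definite on the directions of $\operatorname{supp}\pi$. Such a subspace has dimension at most $k$. ∎

## D How Large Can Log-Concave Pools Be?

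The idea is to shrink every pool halfway towards its mean. This costs little relative entropy, but it lowers $\mathbb E|X|^2$ by a fixed fraction of the error. The next lemma compares the two effects.

**Lemma D.1.** *If $p$ is isotropic and log-concave on $\mathbb R^L$, and $q$ is a law with mean zero, then*
$$L-\int|x|^2dq\le C\sqrt{L\,H(q|p)}.$$

*Proof of Lemma D.1.* For $t>0$ put
$$\Phi(t)=\min_\theta\ \log\int e^{\langle\theta,x\rangle-t(|x|^2-L)}\,dp.$$
The function being minimized is strictly convex and coercive in $\theta$. Its minimizer is smooth in $t$ by the implicit function theorem. The corresponding tilted law $p_t$ is log-concave with mean zero. Write $H_t=H(p_t|p)$. Differentiation gives
$$0\le\Phi''(t)\le\operatorname{Var}_{p_t}|x|^2,\qquad H_t=t\Phi'(t)-\Phi(t),\qquad \tfrac{d}{dt}H_t=t\Phi''(t).$$
Jensen's inequality and the choice $\theta=0$ give $0\le\Phi(t)\le\frac12t^2\int|x|^4dp$. By convexity, $H_t\le\Phi(2t)$. So $\Phi(t)/t$ and $H_t$ tend to zero as $t\to0$.

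Let $\lambda_1\ge\dots\ge\lambda_L$ be the eigenvalues of $\operatorname{Cov}(p_t)$. We claim that
$$\lambda_j\le\min\{1/(2t),\ C(1+H_t/j)^2\}.\tag{3}$$
The first bound is Brascamp–Lieb. For the second, let $f$ and $g$ be the marginal densities of $p$ and $p_t$ on the span of the top $j$ eigenvectors. Then $H(g|f)\le H_t$. For $0<s<1$, non-negativity of the entropy of $g$ relative to $f^s/\int f^s$ gives
$$(1-s)h(g)\le sH_t+\log\int f^s.$$
Integrating $f(sx+(1-s)x_0)\ge f(x)^sf(x_0)^{1-s}$ over $x$ gives $\int f^s\le s^{-j}(\sup f)^{s-1}$. Also $\sup f\ge e^{-h(f)}\ge(2\pi e)^{-j/2}$, because $f$ is isotropic. With $s=(2+H_t/j)^{-1}$ we obtain
$$h(g)\le j\log(2+H_t/j)+Cj.$$
The slicing theorem gives $h(g)\ge\frac j2\log\lambda_j-Cj$. This proves (3).

Under $p_t$ we have $|x|^2=\sum_j(\lambda_j-\lambda_{j+1})(y_1^2+\dots+y_j^2)$, where $y$ is isotropic and log-concave and $\lambda_{L+1}=0$. Apply the thin-shell theorem to each partial sum, and then use (3):
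$$\sqrt{\operatorname{Var}_{p_t}|x|^2}\le C\sum_j\frac{\lambda_j}{\sqrt j}\le C\sqrt L+C\int_0^\infty\min\Big\{\frac1t,\frac{H_t^2}{u^2}\Big\}\frac{du}{\sqrt u}\le C\big(\sqrt L+H_t^{1/2}t^{-3/4}\big).$$

Therefore $\frac d{dt}H_t\le C(tL+t^{-1/2}H_t)$. Since $t^{-1/2}$ is integrable at zero, Grönwall's inequality gives $H_t\le Ct^2L$ for $t\le1$. From $(\Phi/t)'=H_t/t^2$ we get $\Phi(t)\le Ct^2L$ on that range. For $t\ge1$, the same bound follows from $\Phi(t)\le tL$.

Since $q$ has mean zero, the variational formula for relative entropy gives
$$t\Big(L-\int|x|^2dq\Big)\le H(q|p)+\Phi(t)\le H(q|p)+Ct^2L.$$
Optimizing over $t$ proves the lemma. ∎

*Proof of Theorem 4.2.* (1) Proposition C.1 gives $R_k\le\bar R_k$. For the second inequality, whitening reduces us to isotropic $p$, at the cost of the factor $\|\operatorname{Cov}p\|$.

Consider a posterior $\pi$ with mean $a$ and log-concave density $e^{-u}$ in dimension $r\le k$. Let $\pi'$ be its image under $x\mapsto(x+a)/2$. By convexity of $u$ and Jensen's inequality,
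$$H(\pi'|\pi)=r\log2+\int\Big[u\Big(\frac{x+a}2\Big)-u(x)\Big]d\pi(x)\le k\log2.$$
Let $q=\mathbb E\pi'$ be the law of $(X+A)/2$. Joint convexity of relative entropy gives $H(q|p)\le k\log2$. The law $q$ has mean zero, and $\int|x|^2dq=L-\frac34\operatorname{err}(A)$. Lemma D.1 completes the proof of (1).

(2) By Brascamp–Lieb, $\operatorname{Cov}p(\cdot|Q)\preceq\Gamma$ for convex $Q$. This bound survives weak limits. The posterior in Proposition C.1 thus has a covariance of rank at most $k$ that is dominated by $\Gamma$. Its trace is at most the sum of the top $k$ eigenvalues of $\Gamma$.

For $p=N(0,\Gamma)$, let $\Pi$ project onto the top $k$ eigenvectors and take $W(a)=|a-\Pi a|^2-|\Pi a|^2$. Then $A=X-\Pi X$ is a BAE, and it attains the bound.

(3) Split the coordinates into $k$ groups of nearly equal size and encode each group separately. This reduces the claim to $k=1$. After rescaling, we may work on $[0,1]^L$.

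Let $m=\lfloor\sqrt L\rfloor$. For a set $S$ of $m$ coordinates, put
$$E_S=\Big\{x\in[0,1]^L:\ \min_Sx\le\tfrac12,\ \ \max_Sx-\min_Sx\le\tfrac12\Big\}.$$
This set has volume $v=m2^{-m}$. It is a disjoint union of segments of length $\sqrt m/2$ parallel to the indicator vector of $S$.

Draw $N=\lceil1/(4ev)\rceil$ independent uniform $m$-subsets $S_1,\dots,S_N$. Call a segment of $E_{S_i}$ *clean* if it meets no $E_{S_j}$ with $j\ne i$. Clean segments are pairwise disjoint.

Fix the subsets, condition on $X\in E_{S_i}$, and let $r=|S_i\cap S_j|$. The $m-r$ coordinates in $S_j\setminus S_i$ are still independent and uniform, and they are constant along the segment through $X$. If that segment meets $E_{S_j}$, their range is at most $1/2$. This has probability
$$(m-r+1)2^{-(m-r)}\le2v\,2^r.$$
Over the random subsets, we have the bound familiar from sparse signal detection (Baraud, 2002):
$$\mathbb E2^r\le\sum_l\binom ml(m/L)^l=(1+m/L)^m\le e.$$

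So the segment through $X$ fails to be clean with conditional probability at most $2ev(N-1)\le1/2$. For some choice of subsets, the clean segments therefore cover volume at least $Nv/2\ge1/(8e)$.

Encode a point on a clean segment by that segment, and reveal all other points. By Fubini's theorem, every posterior is a point mass or is uniform on a segment, with variance $m/48$. The error is at least $m/(384e)$. ∎

## E From Partitions to Scores

A *hyperplane partition* is obtained from the whole space by finitely many steps, each of which cuts one current cell by a hyperplane. Its cells are convex. Let $J$ denote the cell containing $X$, and define
$$B(p)=\sup\ \mathbb E\operatorname{Var}(f(X)|J).$$
The supremum is over all hyperplane partitions and all functions $f$ that are 1-Lipschitz on each cell.

**Proposition E.1.** *Let $p=p_1\otimes\dots\otimes p_k$ and $b<\sum_iB(p_i)$. There is a $C^\infty$ score $W\in\mathcal W_k$ all of whose BAEs have error at least $b$.*

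*Proof of Proposition E.1.* **Step 1: making the cells thin.** Consider one factor, with a partition $J$ and a function $f$ as above. Put $g=f(X)-\mathbb E[f(X)|J]$. If the factor is one-dimensional, no refinement is needed. Otherwise, enumerate the surjective affine maps $\psi_1,\psi_2,\dots$ to $\mathbb R^2$ that have rational coefficients.

At stage $s$, cut every cell $Q$ by a hyperplane $\{\langle u,\psi_s\rangle=0\}$. Choose the unit vector $u$ so that $g$ integrates to zero on both parts. This is possible because
$$u\mapsto\mathbb E\big[g\,\mathbf 1\{X\in Q,\ \langle u,\psi_s(X)\rangle>0\}\big]$$
is continuous and odd on the circle. Call the resulting partition $J_s$. Since $\mathbb E[g|J_s]=0$ and $f$ is 1-Lipschitz on each cell,
$$\mathbb E\operatorname{tr}\operatorname{Cov}(X|J_s)\ge\mathbb E\operatorname{Var}(f(X)|J_s)=\mathbb Eg^2.$$

The intersection of a nested sequence of cells, one from each stage, has dimension at most one. Otherwise it would contain a triangle. Some $\psi_s$ would map that triangle onto a neighborhood of the origin, and stage $s$ would cut it.

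By martingale convergence, $\operatorname{Cov}(X|J_s)$ therefore converges in $L^1$ to a matrix of rank at most one. The expected sum of all its eigenvalues except the largest tends to zero.

Do this for every factor and take the product partition. It is again a hyperplane partition, which we now call $J$. Let $Q_1,\dots,Q_N$ be its cells of positive probability. In cell $j$, take a top eigenvector of the covariance of each factor. Let $\Pi_j$ project onto the orthogonal complement of these $k$ vectors.

Fix $b'$ with $b<b'<\sum_iB(p_i)$, and put $\varepsilon=(b'-b)/(2k+2)$. We can arrange that $\xi=X-\mathbb E[X|J]$ satisfies $\mathbb E|\xi|^2>b'$ and $\mathbb E|\Pi_J\xi|^2<\varepsilon$.

Choose compact convex sets $D_j\subset\operatorname{int}Q_j$. Consider the code that sends $j$ on $D_j$ and reveals $X$ elsewhere, and let $A'$ be its decoded value. If the $D_j$ are large enough, then
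$$\operatorname{err}(A')>b',\qquad\mathbb E|\Pi_J(X-A')|^2<\varepsilon.\tag{4}$$

**Step 2: the score.** Let $l_{j,1},l_{j,2},\dots$ be the affine functions defining the successive cuts that lead to $Q_j$, signed to be positive on its interior. Put $l_j=\sum_r\eta^rl_{j,r}$. If the paths to $Q_i$ and $Q_j$ separate at cut $r$, then
$$l_j-l_i=2\eta^rl_{j,r}+O(\eta^{r+1})$$
uniformly on $D_j$. For small $\eta>0$, we thus have $l_j>l_i$ on $D_j$ for all $i\ne j$. Define
$$\varphi_j(x)=\alpha\,l_j(x)+|\Pi_jx|^2,\qquad\varphi_0(x)=2|x|^2-\alpha'.$$
Take $\alpha$ and then $\alpha'$ so large that, on each $D_j$, the function $\varphi_j$ exceeds all the others by at least $2$. Outside a compact set, $\varphi_0$ does so.

Let $\mathsf m(u)=\mathbb E\max_i(u_i+\zeta_i)$, where the $\zeta_i$ are independent with a smooth even density supported in $[-1,1]$. This regularized maximum is smooth and convex, and its gradient is a probability vector. It equals $u_j$ whenever $u_j$ exceeds all other entries by $2$.

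Hence $P=\mathsf m(\varphi_0,\dots,\varphi_N)$ is smooth and convex. It equals $\varphi_j$ on $D_j$ and $\varphi_0$ outside a compact set, so its Hessian is bounded. Moreover,
$$D^2P\succeq2(I-G),\qquad G=\sum_{j\ge1}(\partial_j\mathsf m)(I-\Pi_j).$$
The matrix $G$ is positive semi-definite with trace at most $k$. So at most $k$ of its eigenvalues exceed $k/(k+1)$. It follows that
$$W(x)=P(x)-\frac{|x|^2}{2k+2}$$
belongs to $\mathcal W_k$.

**Step 3: the error.** Let $A$ be any BAE for $W$. Use $\mathbb EW(A)\ge\mathbb EW(A')$, then Jensen's inequality, and then $P=\varphi_j$ on the convex set $D_j$:
$$\frac{\operatorname{err}(A')-\operatorname{err}(A)}{2k+2}\le\mathbb EP(A)-\mathbb EP(A')\le\mathbb EP(X)-\mathbb EP(A')=\mathbb E|\Pi_J(X-A')|^2.$$
By (4), $\operatorname{err}(A)\ge b$. ∎

## F The Flattest Direction Determines the Limit

**Proposition F.1.** *If $\mu$ is log-concave, then $\liminf_nB(\mu^{\otimes n})\ge1/\kappa(\mu)$, with $1/0=\infty$.*

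*Proof of Proposition F.1.* Let $e^{-U}$ be the density and fix $\kappa'>\kappa(\mu)$. The function $U-\kappa'|\cdot|^2/2$ fails to be convex on some segment in the interior of the support. A convex function of one variable has a second order expansion almost everywhere. Its distributional second derivative dominates the pointwise one. Hence there are an interior point $c$, a unit vector $w$ and $0\le\gamma<\kappa'$ such that
$$U(c+tw)+U(c-tw)-2U(c)=\gamma t^2+o(t^2).$$

Consider a block of $2m$ samples and the unit vector $v=(w,\dots,w,-w,\dots,-w)/\sqrt{2m}$, with $m$ entries of each sign. On the line $(c,\dots,c)+tv$, the density of the block is proportional to
$$\exp\Big(-m\big[U(c+tw/\sqrt{2m})+U(c-tw/\sqrt{2m})-2U(c)\big]\Big).$$
As $m\to\infty$, this converges to $e^{-\gamma t^2/2}$ uniformly on any interval $[-r,r]$.

Choose $r$ so large that the normalized limit on $[-r,r]$ has variance greater than $1/\kappa'$. Then choose $m$ large. Finally, choose a thin rectangular box $Q$ whose axis is the segment $|t|\le r$. The density is continuous and positive near this segment. So $Q$ has probability $q>0$, and conditionally on $Q$ the variance of $\langle v,\cdot\rangle$ exceeds $1/\kappa'$.

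Split the $n$ samples into $\lfloor n/2m\rfloor$ blocks, and cut along the facet hyperplanes of $Q$ in every block. On a cell where some block lies in $Q$, let $f$ be $\langle v,\cdot\rangle$ applied to the first such block. Elsewhere let $f=0$. By independence,
$$B(\mu^{\otimes n})\ge\big(1-(1-q)^{\lfloor n/2m\rfloor}\big)/\kappa'.$$
Let $n\to\infty$ and then $\kappa'\downarrow\kappa(\mu)$. ∎

## G When Does One Direction Carry a Fixed Share of the Variance?

We first amplify any failure of log-concavity into a nearly binary variable.

**Lemma G.1.** *Suppose $\mu$ is not log-concave, and let $\sigma>0$. There are an integer $m$, a convex polytope $Q\subset(\mathbb R^d)^{2m}$ of positive probability, and a linear functional $y$ such that, under $\mu^{\otimes2m}(\cdot|Q)$, the variable $y$ is symmetric and $\mathbb E(|y|-1)^2\le\sigma^2$.*

*Proof of Lemma G.1.* Let $\rho$ be the density. It has Lebesgue points $c$ and $c\pm a$ with
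$$\rho(c+a)\rho(c-a)>\rho(c)^2.\tag{5}$$
Suppose not, and let $E,F$ be compact. At Lebesgue points put $f_0=\rho\mathbf 1_E$, $f_1=\rho\mathbf 1_F$ and $f=\rho\mathbf 1_{(E+F)/2}$. On the remaining null set put $f_0=f_1=0$ and $f=\infty$. Prékopa–Leindler then yields Borell's criterion, a contradiction.

Let $I_\eta=[-\eta,\eta]^d$ and
$$F_\eta(u)=\mu(c+ua+I_\eta)\,\mu(c-ua+I_\eta).$$
This function is even in $u$ and jointly continuous in $(u,\eta)$. As $\eta\to0$, the ratio $F_\eta(1)/(2\eta)^{2d}$ tends to the left side of (5). Uniformly over $|ua|\le\sqrt d\,\eta$, the ratio $F_\eta(u)/(2\eta)^{2d}$ tends to the right side.

Fix a small $\eta$. The smallest maximizer $u_*$ of $F_\eta$ on $[0,1]$ then satisfies $|u_*a|>\sqrt d\,\eta$. Replacing $a$ by $u_*a$, we obtain
$$|a|>\sqrt d\,\eta,\qquad F_\eta(u)<F_\eta(1)\quad\text{for }|u|<1.\tag{6}$$

The box $Q(u,\eta)=(c+ua+I_\eta)^m\times(c-ua+I_\eta)^m$ has probability $F_\eta(u)^m$. Let $Q=\bigcup_{|u|\le1}Q(u,\eta)$. This is the sum of a box and a segment, so it is a convex polytope. Its probability is at least $F_\eta(1)^m$. Define
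$$y=\frac1{sm}\sum_{i=1}^m\langle a,x_i-x_{m+i}\rangle,$$
where $s$ is chosen so that $y$ has conditional mean $1$ on $Q(1,\eta)$. The number $s$ does not depend on $m$, and it is positive by (6).

Exchanging the two halves of the block preserves $Q$ and reverses the sign of $y$. So $y$ is symmetric. It is also bounded on $Q$, uniformly in $m$. It therefore suffices to show that, for every $\varepsilon>0$,
$$\mathbb P\big(\,||y|-1|>\varepsilon\ \big|\ Q\big)\to0\quad\text{as }m\to\infty.$$

Take $\eta'\in(\eta,2\eta]$ close to $\eta$. The conditional mean of $y$ on $Q(1,\eta')$ is then within $\varepsilon/2$ of $1$. By Hoeffding's inequality, the event $|y-1|>\varepsilon$ has conditional probability at most $2e^{-\gamma m}$ on this box. Here $\gamma>0$ depends on neither $m$ nor $\eta'$. Choose $\eta'$ so close to $\eta$ that $e^{-\gamma}F_{\eta'}(1)<F_\eta(1)$. The exceptional parts of the two boxes $Q(\pm1,\eta')$ then have probability $o(F_\eta(1)^m)$.

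These two boxes cover all $Q(u,\eta)$ with $u_0\le|u|\le1$, for some $u_0<1$. By (6), continuity and compactness, the remaining $Q(u,\eta)$ are covered by finitely many boxes $Q(u_i,\eta_i)$ with $F_{\eta_i}(u_i)<F_\eta(1)$. The parameters $u_i,\eta_i$ do not depend on $m$. These boxes also have total probability $o(F_\eta(1)^m)$. ∎

Next we hash many such variables.

**Lemma G.2.** *There are absolute constants $\sigma,c_0>0$ with the following property. Let $Y\in\mathbb R^N$ have independent symmetric coordinates with densities and with $\mathbb E(|Y_i|-1)^2\le\sigma^2$. Then $B(\operatorname{Law}Y)\ge c_0N$ for all large $N$.*

*Proof of Lemma G.2.* Fix a small absolute constant $\delta>0$. Put $r=\lceil\sqrt\delta N\rceil$ and $\Delta=\sqrt{\delta N}$. For large $N$ there is an $r\times N$ matrix $M$ such that
$$\|M\|\le3\delta^{-1/4},\qquad|Mu|\ge|u|/2\quad\text{for all }u\in\{0,\pm1\}^N\text{ with }|u|\le\Delta.\tag{7}$$
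Indeed, take independent $N(0,1/r)$ entries. The norm bound holds with probability tending to one. Each $u$ violates the second bound with probability at most $e^{-r/4}$, and there are at most $(2e/\delta)^{\delta N}$ such vectors.

The sign vector $b$ of $Y$ is uniform on $\{\pm1\}^N$. Call $Y$ *good* if $|Y-b|\le\delta^{1/4}\Delta/24$. With $\sigma=\delta^{3/4}/240$, Markov's inequality shows that $Y$ is good with probability at least $0.99$. A good point satisfies
$$|Y-b|\le\Delta/8,\qquad|M(Y-b)|\le\Delta/8,\qquad|MY|\le6\delta^{-1/4}\sqrt N.$$

Cover the ball of radius $6\delta^{-1/4}\sqrt N$ in $\mathbb R^r$ by a finite grid of cubes of diameter $\Delta/4$. Pulling the grid hyperplanes back by $M$ gives a hyperplane partition $J$. Comparing volumes shows that, for small $\delta$, at most $(C\delta^{-3/4})^r\le2^{N/4}$ cells contain good points.

Take two good points in the same cell, with sign vectors $b,b'$. Then $|M(b-b')|\le\Delta/2$. Applying (7) to $u=(b-b')/2$ gives
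$$|b-b'|\le\Delta\qquad\text{or}\qquad|b-b'|>2\Delta.$$
By the triangle inequality, $|b-b'|\le\Delta$ is therefore an equivalence relation on the good points of a cell. Call its classes *clusters*. Points in different clusters of the same cell are at distance at least $\Delta$.

Let $Y'$ be a conditionally independent copy of $Y$ given $J$. For small $\delta$, the sign vectors within distance $\Delta$ of a given one have total probability at most $2^{-N/2}$. Summing over the cells that contain good points,
$$\mathbb P(Y,Y'\text{ lie in the same cluster})\le\sum_j\mathbb P(J=j)\,\frac{2^{-N/2}}{\mathbb P(J=j)}\le2^{-N/4}.$$
For large $N$, the points $Y,Y'$ are thus good and lie in different clusters with probability at least $0.9$.

Give each cluster the value $\pm\Delta/2$, with independent fair signs. This function is 1-Lipschitz on the good points of each cell. It extends to a function $f$ that is 1-Lipschitz on each whole cell. Averaging over the signs shows that some choice satisfies
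$$\mathbb E\operatorname{Var}(f(Y)|J)=\tfrac12\mathbb E\big(f(Y)-f(Y')\big)^2\ge0.9\,\Delta^2/4\ge\delta N/5.\qquad∎$$

**Proposition G.3.** *If $\mu$ is not log-concave, then $\liminf_nB(\mu^{\otimes n})/n>0$.*

*Proof of Proposition G.3.* Take $\sigma$ from Lemma G.2 and then $m,Q,y$ from Lemma G.1. Let $q$ be the probability of $Q$. Split the samples into blocks of size $2m$, and cut along the facet hyperplanes of $Q$ in every block. For large $n$, with probability at least $1/2$, at least $N=\lfloor qn/4m\rfloor$ blocks lie in $Q$.

On each cell where this happens, apply $y$ to the first $N$ such blocks. The resulting vector $Y$ is a linear function of $X$ with Lipschitz constant $\|y\|$. Conditionally on the cell, it satisfies the assumptions of Lemma G.2. Pull back the partition and the function from that lemma, and divide the function by $\|y\|$. This gives
$$B(\mu^{\otimes n})\ge\frac{c_0N}{2\|y\|^2}.$$
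None of $q$, $m$ and $\|y\|$ depends on $n$. ∎

## H Proofs of Theorem 4.1 and Corollary 4.3

*Proof of Theorem 4.1.* The upper bound in (i) is Theorem 4.2(2) with $\Gamma=I/\kappa(\mu)$. The upper bound in (ii) is Theorem 4.2(1).

For the lower bounds in (i) and (ii), split the samples into $k$ groups of size at least $\lfloor n/k\rfloor$. Propositions E.1 and F.1 give $\liminf_nR_k(\mu^{\otimes n})\ge k/\kappa(\mu)$.

Part (iii) follows from Proposition G.3, Proposition E.1 with one factor, and the inclusion $\mathcal W_1\subset\mathcal W_k$. ∎

*Proof of Corollary 4.3.* For Gaussian $\mu$, apply Theorem 4.2(2). Conversely, suppose $R_1(\mu^{\otimes n})\le1$ for all $n$. By Theorem 4.1, $\mu$ is log-concave with $\kappa(\mu)\ge1$. By Caffarelli (2000), such a law is the image of the standard Gaussian under a 1-Lipschitz map. Each coordinate of this map has variance one. It therefore attains equality in the Gaussian Poincaré inequality and is affine. So $\mu$ is Gaussian.

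The second statement follows from Theorems 4.2(1) and 4.1(iii). ∎
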